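# POSTERIOR INCONSISTENCY FOR THE WINDOW LENGTH IN DIRICHLET MIXTURES OF NORMALS

Claude

*Autonomous unpublished manuscript*

A Dirichlet location mixture of normals is known to estimate a normal mixture density consistently when the true mixing distribution has compact support. For the density, compactness is superfluous. We show that it is exactly what guarantees recovery of the window length and the mixing distribution under every positive continuous base density. Let the window have a positive continuous prior density. For each mixing distribution with unbounded support, however light its tails, the posterior of the window is inconsistent under a topologically generic base density. Positivity of the base density cannot be weakened to full support either. For standard normal data and a base density proportional to $\exp(-\theta^2/2-|\theta|^{-r})$, the posterior of the window is consistent if and only if $r<4$.

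*AMS subject classifications.* Primary 62G20; secondary 62G07.
*Key words and phrases.* Deconvolution, Dirichlet process, inconsistency, mixing distribution, quadrature.

## 1. Introduction

Dirichlet mixtures, introduced by Lo (1984), are used to estimate both densities and the latent distributions behind them. Let $\phi_h$ be the $N(0,h^2)$ density and let $f_{h,P}=\phi_h*P$. In the location model the window length $h$ has a prior $\mu$, the mixing distribution $P$ is an independent Dirichlet process $D_\alpha$, and given $(h,P)$ the observations are i.i.d. $f_{h,P}$.

Ghosal, Ghosh and Ramamoorthi (1999), in their Theorems 3 and 7, proved that the posterior of the density is consistent at $f_{h_0,P_0}$ when $P_0$ has compact support. Their conditions have since been much weakened; see Lijoi, Prünster and Walker (2005), Tokdar (2006) and Bariletto and Walker (2026). They also noted that when $h$ is fixed in advance, consistency for the density amounts to consistency for $P$. Rates in that setting go back to Nguyen (2013).

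When $h$ has a prior, this equivalence is obstructed by the identity
$$\phi_{h_0}*P_0=\phi_h*\big(\phi_{(h_0^2-h^2)^{1/2}}*P_0\big),\qquad h<h_0.$$
Frequentist treatments restrict $P$ so as to exclude the competing representations [Matias (2002), Butucea and Matias (2005)]. The closest Bayesian work is that of Bariletto, Le, Rinaldo and Ho (2026), who obtain rates for $(h,P)$ when both $P_0$ and $\alpha$ are confined to a bounded set. The base measures in common use have unbounded support.

This paper determines how far the compact support theorem extends from the density to the pair $(h,P)$. Our main result is that it extends to no $P_0$ of unbounded support: for every such $P_0$, the posterior of $h$ is inconsistent under a generic positive continuous base density. We also give an explicit example, with a sharp threshold, in which the data are standard normal and the density is estimated consistently while the posterior of $h$ stays below the true value. These failures concern the weak topology, and so differ from the inconsistency for the number of components found by Miller and Harrison (2014).

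Informally, a base density can be so small outside a fine comb that, over a long range of sample sizes, the posterior behaves as if all remote atoms had to lie on the comb. One might expect the window to widen so as to bridge the gaps. For a suitable comb, however, a window of about $h_0/\sqrt2$ fits better than every window near $h_0$.

Section 2 states the results. Section 3 treats unbounded support, Section 4 treats compact support, and Section 5 discusses the scope of the results. The approximation theorem on which Section 3 rests is proved in the Appendix.

## 2. Inconsistency theorems

Let $\mathscr M$ be the set of probabilities on $\mathbb R$ with the weak topology. We write $\|\cdot\|$ for the $L_1$-norm, $\phi=\phi_1$, $\hat\nu(\xi)=\int e^{i\xi\theta}d\nu(\theta)$ and $e_t(\xi)=e^{-t\xi^2/2}$ for $t\in\mathbb R$.

The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0=f_{h_0,P_0}$, and "a.s." refers to this law. Put
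$$h^*=\sup\{h: f_0=f_{h,P}\text{ for some }P\}<\infty .$$
Then $h^*=h_0$ unless $P_0$ has a nondegenerate normal convolution factor. The prior is $\Pi=\mu\times D_\alpha$. *Throughout, $\mu$ is concentrated on $(0,M)$, where $h^*<M\le\infty$, and has a positive continuous density there.*

**DEFINITION 1.** The posterior is *consistent at* $(h_0,P_0)$ if $\Pi(U|X^n)\to1$ a.s. for every neighborhood $U$ of $(h_0,P_0)$ in $(0,\infty)\times\mathscr M$.

**DEFINITION 2.** Fix a positive, continuous, integrable function $\bar a$, for instance a multiple of a normal density. Let $\mathscr A$ be the set of continuous $a$ with $0<a\le\bar a$, under locally uniform convergence. This is a Polish space. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathscr A$.

**THEOREM 1.** *Let $P_0$ have unbounded support. There is a neighborhood $\mathcal N$ of $h_0$ such that, for generic $a\in\mathscr A$ and $d\alpha=a(\theta)\,d\theta$,*
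$$\liminf_{n\to\infty}\Pi(h\in\mathcal N\,|\,X^n)=0\quad\text{a.s.}$$

In the next example the failure occurs along the whole sequence.

**THEOREM 2.** *Let $f_0=\phi$, and let $\alpha$ have density proportional to $\exp(-\theta^2/2-|\theta|^{-r})$, where $r>0$.*

(i) *If $r\ge4$, there is an $\eta>0$ such that $\Pi(h<1-\eta\,|\,X^n)\to1$ a.s.*

(ii) *If $r<4$, the posterior is consistent at $(1,\delta_0)$.*

The following complement shows that Theorem 1 is exact.

**THEOREM 3.** *If $P_0$ has compact support and $\alpha$ has a positive continuous density, the posterior is consistent at $(h_0,P_0)$.*

Thus the posterior is consistent at $(h_0,P_0)$ for every positive continuous base density if and only if $P_0$ has compact support.

**REMARK 1.** Theorem 1 is of most interest when $h_0=h^*$. This includes the Laplace and gamma laws, and every discrete $P_0$ of unbounded support, however fast its weights decrease.

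**REMARK 2.** Suppose that $P_0$ has finite variance, and put
$$K(h,P)=\int f_0\log(f_0/f_{h,P}).$$
On a compact set of pairs $(h,P)$, tightness gives
$$|\log f_{h,P}(x)|\le C(1+x^2).\tag{1}$$
Hence $K$ is continuous, and $f_0$ is in the Kullback–Leibler support of the priors in Theorems 1 and 2. The posterior of the density is therefore weakly consistent [Schwartz (1965)]. If $\bar a$ is a multiple of a normal density and $h^2$ is truncated inverse gamma, it is strongly consistent by Theorem 7 of Ghosal, Ghosh and Ramamoorthi (1999).

Since $P\to P_0$ and $f_{h,P}\to f_0$ weakly together force $h\to h_0$, the marginal posterior of $P$ is inconsistent as well, in Theorem 2(i) and in the finite variance case of Theorem 1.

By a change of scale, we take $h_0=1$ from now on.

## 3. Dirichlet mixtures: unbounded support

The main step is the following deterministic statement, proved in the Appendix. It is essential that $\eta$ does not depend on $R$.

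**THEOREM 4.** *Let $P_0$ have finite variance and unbounded support. There is an $\eta\in(0,1)$ such that for every $R>0$ one can find an open set $S\supset(-R,R)$, a number $h_1\le h^*$ and a probability $Q$ on $S$ with*
$$K(h_1,Q)<\inf\{K(h,P): |h^2-1|\le\eta,\ P(\bar S)=1\}.\tag{2}$$

We combine this with the behavior of misspecified posteriors [Berk (1966)] and a category argument in the manner of Freedman (1965).

**PROOF OF THEOREM 1.** Write $\Pi_a$ for the prior with base density $a$. We first find a neighborhood $\mathcal N$ of $1$ with the following property. For each $a\in\mathscr A$ and $R>1$ there is a continuous $\tilde a$ with $0\le\tilde a\le a$, equal to $a$ on $[1-R,R-1]$, such that
$$\Pi_{\tilde a}(h\in\mathcal N\,|\,X^n)\to0\quad\text{a.s.}\tag{3}$$

Suppose that the variance is finite. Take $\mathcal N=\{h:|h^2-1|\le\eta\}$ and $S,h_1,Q$ from Theorem 4. As $K$ is continuous, we may intersect $S$ with a large interval and condition $Q$ on it without losing (2). So assume that $S$ is bounded, and put $\tilde a(\theta)=a(\theta)\min\{1,\operatorname{dist}(\theta,S^c)\}$. The support of the resulting Dirichlet process is the compact set of all probabilities on $\bar S$.

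Let $K_1$ lie strictly between the two sides of (2), and let $\mathcal R_n=\prod_{i\le n}(f_{h,P}/f_0)(X_i)$. By (1) and the uniform strong law, a.s. for large $n$ we have $\mathcal R_n\le e^{-nK_1}$ for all $h\in\mathcal N$ and all $P$ on $\bar S$. The open set $\{K<K_1\}$ has positive prior mass. Hence $e^{nK_1}\int\mathcal R_n\,d\Pi_{\tilde a}\to\infty$ a.s., by the strong law, Fubini's theorem and Fatou's lemma. This gives (3).

If the variance is infinite, let $\mathcal N$ be a compact neighborhood of $1$ in $(0,M)$, and define $\tilde a$ using $S=(-R,R)$. Then $\log f_{h,P}(x)=-x^2/(2h^2)+O(1+|x|)$, uniformly over $P$ on $\bar S$ and locally uniformly in $h$. Also $n^{-1}\sum X_i^2\to\infty$ a.s., so $\sum X_i^2/\sum(1+|X_i|)\to\infty$ by the Cauchy–Schwarz inequality. Comparing $\mathcal N$ with an interval strictly to its right gives (3).

Next, by the partition formula of Lo (1984), the posterior density of $h$ with respect to $\mu$ is proportional to
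$$\sum_{\pi}\prod_{B\in\pi}(|B|-1)!\int\prod_{i\in B}\phi_h(X_i-\theta)\,a(\theta)\,d\theta,$$
where $\pi$ runs over the partitions of $\{1,\dots,n\}$. This is dominated by the same expression with $\bar a$, which is a.s. $\mu$-integrable. Thus $u_n(a)=E\,\Pi_a(h\in\mathcal N|X^n)$ is continuous on the set of nonzero continuous $a$ with $0\le a\le\bar a$.

It follows that $\mathscr G_k=\bigcup_{n\ge k}\{a\in\mathscr A:u_n(a)<1/k\}$ is open. By (3) it contains $(1-\delta)\tilde a+\delta a$ for small $\delta>0$. This function agrees with $a$ on $[1-R,R-1]$, so $\mathscr G_k$ is dense. On the dense $G_\delta$ set $\bigcap_k\mathscr G_k$ we have $\liminf u_n=0$, and Fatou's lemma completes the proof. □

## 4. Dirichlet mixtures: compact support

In this section $P_0$ has compact support, $L=\log n$, $t=1-h^2$, and $n$ is large. With $F_{h,P}$ and $F_0$ the distribution functions of $f_{h,P}$ and $f_0$, let
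$$B_n=\{(h,P):\|f_{h,P}-f_0\|\le n^{-3}\},\qquad V_n=\{(h,P):\sup|F_{h,P}-F_0|\le n^{-1/4}\}.$$
Integration by parts over $[-L,L]$ shows that on $V_n$ we have $|\hat f_{h,P}-\hat f_0|\le n^{-1/5}$ for $|\xi|\le\sqrt L$. Therefore, on $V_n$,
$$|\hat P(\xi)-e_t(\xi)\hat P_0(\xi)|\le n^{-1/10}\qquad\text{if }h^2\le2,\ |\xi|\le\sqrt{L/10}.\tag{4}$$
Since $\hat P_0$ cannot have Gaussian decay, for each $\eta>0$ there is a $\xi$ with $|\hat f_0(\xi)|>e^{-(1+\eta)^2\xi^2/2}$. Hence
$$V_n\cap\{h\ge1+\eta\}=\varnothing\quad\text{for large }n.\tag{5}$$

The first two lemmas use standard devices; compare Le Cam (1973) and Ghosal and van der Vaart (2001).

**LEMMA 1.** *Suppose that $\Pi(B_n)\ge\exp(-n^{1/4})$. Then $\Pi(V_n|X^n)\to1$ a.s. If also $\Pi(A\cap V_n)\le n^{-3}\Pi(B_n)$, then $\Pi(A|X^n)\to0$ a.s.*

**PROOF.** Under the prior conditioned on $B_n$, the marginal density of $X^n$ is within $n^{-2}$ of the true one in $L_1$. So $\int\mathcal R_n\,d\Pi\ge\Pi(B_n)/2$ outside an event of probability at most $n^{-2}$.

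Let $T_n$ be the event that the empirical distribution function is uniformly within $n^{-1/4}/2$ of $F_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the probability of $T_n^c$ and the expectation of $1_{T_n}\int_{V_n^c}\mathcal R_n\,d\Pi$ are both at most $2e^{-\sqrt n/2}$. Finally, $E\int_{A\cap V_n}\mathcal R_n\,d\Pi=\Pi(A\cap V_n)$. Apply Markov's inequality and the Borel–Cantelli lemma. □

**LEMMA 2.** *Fix $h_1\in(0,1]$. If $Q$ has atoms $\theta_1,\dots,\theta_k$ of total mass one, $k\le n$, and $\|f_{h_1,Q}-f_0\|\le n^{-4}$, then*
$$\Pi(B_n)\ge e^{-CkL}\prod_{j=1}^k\alpha[\theta_j-n^{-4},\theta_j+n^{-4}],$$
*where $C$ depends only on $\alpha(\mathbb R)$.*

**PROOF.** Use the stick-breaking representation [Sethuraman (1994)]. Require $h$ and the first $k$ atoms to be within $n^{-4}$ of $h_1,\theta_1,\dots,\theta_k$. Require the first $k$ stick proportions to be within $n^{-6}$ of those of $Q$, the last of which is $1$. The weights then differ by at most $2kn^{-6}$ in $\ell_1$, so $(h,P)\in B_n$. The requirements are independent, and those on $h$ and on each proportion have probability at least $n^{-C}$. □

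We apply this to the $k$-point Gauss quadrature $Q$ of a law $G$, taking $Q=G$ if $G$ has at most $k$ support points. The moments of $Q$ and $G$ agree up to order $2k-1$, and the moment of order $2k$ of $Q$ does not exceed that of $G$. Taylor's formula and $\|\phi^{(m)}\|\le\sqrt{m!}$ give
$$\|f_{h,Q}-f_{h,G}\|\le\frac{2\int\theta^{2k}dG}{h^{2k}\sqrt{(2k)!}}.\tag{6}$$

We also need Selberg's minorant [see Vaaler (1985)],
$$g(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}=\int_{-1}^1e^{2\pi iux}m(u)\,du,\qquad m(u)=1-|u|+\frac{\sin2\pi|u|}{2\pi}.$$
Here $m$ is a probability density, $\int g=1$ and $g\le1_{[-1,1]}$.

The next lemma is the source of the inconsistency in Theorem 2.

**LEMMA 3.** *Let $f_0=\phi$. For each $\delta>0$ there is an $\eta>0$ such that, for large $n$, every $(h,P)\in V_n$ with $|h-1|\le\eta$ satisfies $P[-\delta/\sqrt L,\delta/\sqrt L]\ge1/L$.*

**PROOF.** Assume $|t|\le1/4$. Then (4) and the bound $|\hat P-e_t|\le2e^{\xi^2/8}$ give $(\int\phi\,|\hat P-e_t|^2)^{1/2}\le n^{-1/100}$. Put
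$$\Psi(\zeta)=(\phi*\hat P)(\zeta)=\int e^{i\zeta\theta-\theta^2/2}dP(\theta),\qquad\Psi_0(\zeta)=(\phi*e_t)(\zeta)=\frac{e^{-t\zeta^2/(2+2t)}}{\sqrt{1+t}}.$$
By the Cauchy–Schwarz inequality, $|\Psi^{(j)}(0)-\Psi_0^{(j)}(0)|\le\sqrt{j!}\,n^{-1/100}$ for every $j$.

Let $\Delta=\delta/\sqrt L$ and $Z=2\pi/\Delta$. Since $|\Psi^{(2k)}|\le|\Psi^{(2k)}(0)|$ on $\mathbb R$, Taylor's formula gives
$$\sup_{[-Z,Z]}|\Psi-\Psi_0|\le n^{-1/100}\sum_{j\le2k}\frac{Z^j}{\sqrt{j!}}+4\sum_{l\ge k}\frac{(|t|Z^2)^l}{l!}.$$
Take $k=\lceil\beta L\rceil$. If $\beta=\beta(\delta)$ is small, the first sum is at most $(2k+1)(eZ^2/2k)^k\le n^{1/200}$. Now choose $\eta$ so that $e|t|Z^2/k\le1/2$. The second sum is then at most $2^{1-k}$, and the supremum is at most $n^{-c}$ for some $c>0$. As $\Psi_0$ and $m$ are nonnegative and bounded below near $0$,
$$P[-\Delta,\Delta]\ge\int g(\theta/\Delta)e^{-\theta^2/2}dP=\int_{-1}^1\Psi(Zu)m(u)\,du\ge c'\Delta-n^{-c}\ge1/L.\qquad\square$$

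**LEMMA 4.** *For every $\alpha$ and $\eta\in(0,1)$ there is a $c>0$ such that $\Pi(V_n\cap\{h\le1-\eta\})\le e^{-cL^2}$ for large $n$.*

**PROOF.** Fix $h\le1-\eta$, so that $t\in[\eta,1]$. All bounds below are uniform in $h$. Let $p_t=\phi_{\sqrt t}*P_0$ and $\Delta=60/\sqrt L$, and suppose that $(h,P)\in V_n$.

Given $x$, put $x'=x(1+t)/t$ and $G(\theta)=g((\theta-x)/\Delta)e^{-(\theta-x')^2/2}$. This function is an average of unimodular multiples of $e^{i\xi\theta}$, where $\xi$ is a standard normal variable plus a variable bounded by $2\pi/\Delta$. So (4) gives $|\int G\,dP-\int Gp_t|\le n^{-1/50}$. Moreover,
$$\int Gp_t=\sqrt{2\pi}\int\phi_{\sqrt{1+t}}(x'-y)\int g(u/\Delta)\,\phi_{\sqrt{t/(1+t)}}\Big(u-\frac y{1+t}\Big)du\,dP_0(y)\ge c\Delta e^{-Cx^2},$$
because $y$ is bounded, $\Delta\to0$ and $\int g=1$. Hence there is a $\delta>0$ such that
$$P[x-\Delta,x+\Delta]\ge n^{-1/100}\qquad\text{for }|x|\le\delta\sqrt L.\tag{7}$$

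Let $k=\lfloor\delta L/600\rfloor$. For $1\le j\le k$ put $x_j=10j\Delta$ and $I_j=[x_j-\Delta,x_j+\Delta]$, and let $I_0$ be the rest of the line. By (7) we may assume that every $\alpha(I_j)$ is positive. The masses $w_j=P(I_j)$ have a Dirichlet law and are independent of the normalized restrictions $P^{(j)}$ of $P$ to $I_j$, on which we condition. Where (7) holds, the density of $w=(w_1,\dots,w_k)$ is at most $C2^kn^{(k+1)/100}$.

Let $g_i(\theta)=(\sin u/u)^2$ with $u=(\theta-x_i)/\Delta$, and let $A_{ij}=\int g_i\,dP^{(j)}$. By (4), each $\sum_{j\ge0}A_{ij}w_j$ lies in a fixed interval of length $2n^{-1/10}$. The matrix $(A_{ij})_{i,j\ge1}$ has diagonal entries above $0.7$ and off-diagonal row sums below $0.05$, so its inverse has $\ell_\infty$-norm at most $2$. Splitting the range of $w_0$ into intervals of length $n^{-1/10}$, we find that $w$ lies in a set of volume at most $2n^{1/10}(6n^{-1/10})^k$. Multiply by the bound on the density. □

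**PROOF OF THEOREM 3.** By Lemmas 1 and 4 and (5), the condition
$$\log\Pi(B_n)=-o(L^2)\tag{8}$$
makes the posterior concentrate a.s. on $V_n\cap\{|h-1|<\eta\}$ for every $\eta>0$. By (4) and the continuity theorem, this is consistency at $(1,P_0)$.

With $G=P_0$ and $h=1$, the bound (6) is below $n^{-4}$ for some $k=O(L/\log L)$. The atoms of $Q$ lie in a fixed compact interval, near which the base density is bounded below. Lemma 2 gives (8). □

**PROOF OF THEOREM 2.** Fix $s\in(0,1/2)$, and take $G=N(0,s)$ and $h_1^2=1-s$. The bound (6) is at most $2(s/(1-s))^k$. This is below $n^{-4}$ for an even $k\sim5L/\log(1/s-1)$.

The atoms $\theta_j$ are $\sqrt s$ times the zeros of the Hermite polynomial $He_k$, so $\sum\theta_j^2=sk(k-1)$. The function $He_k(x)e^{-x^2/4}$ solves $u''+(k+1/2-x^2/4)u=0$. By Sturm comparison its zeros are at least $\pi/\sqrt{k+1/2}$ apart, and by symmetry the $j$th positive zero is at least $j/\sqrt k$. Hence $\sum|\theta_j|^{-r}\le C_sL^{\max(r,2)/2}$. Lemma 2 gives
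$$\log\Pi(B_n)\ge-C(kL+k^2)-C_sL^{\max(r,2)/2},\tag{9}$$
where $C$ does not depend on $s$. If $r<4$, letting $s\downarrow0$ yields (8), which proves (ii).

If $r\ge4$, then (9) with $s=1/4$ gives $\Pi(B_n)\ge\exp(-C_1L^{r/2})$. Apply Lemma 3 with $\delta^{-r}=C_1+1$. By Markov's inequality,
$$\Pi(V_n\cap\{|h-1|\le\eta\})\le L\,\frac{\alpha[-\delta/\sqrt L,\delta/\sqrt L]}{\alpha(\mathbb R)}\le CL\exp\{-(C_1+1)L^{r/2}\}.$$
Lemma 1 and (5) now give (i). □

## 5. Extensions and limitations

1. A countable intersection of dense $G_\delta$ sets is again one. So a generic base density fails simultaneously at any prescribed countable family of mixing distributions of unbounded support. The family may be dense in $\mathscr M$.

2. No base density in $\mathscr A$ fails at every pair with $P_0$ of unbounded support. The map $(h,P)\mapsto f_{h,P}$ is one-to-one on discrete $P$, so Doob's theorem gives consistency at $\Pi$-almost every pair, and almost every $P$ has full support. The quantifiers in Theorem 1 therefore cannot be interchanged.

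3. Theorem 1 asserts failure along a subsequence of sample sizes. It makes no claim about any one prescribed base measure, such as the normal. In Theorem 2(i) we have not determined whether the posterior of $h$ has a limit.

## APPENDIX

We prove Theorem 4 by way of three lemmas. Put $\varepsilon=2^{-20}$. The following known results are used.

**(F1)** [Kovrijkine (2001), Theorem 1.] Suppose that a measurable set $E$ occupies at least a fraction $d$ of every interval of length $l$, and that the Fourier transform of $G\in L_1$ is supported in an interval of length $b$. Then $\|G\|\le(C/d)^{C(lb+1)}\int_E|G|$, with $C$ absolute.

**(F2)** [The two-constants theorem; see Ransford (1995).] There is a $\vartheta\in(0,1)$ such that, for all entire $G$ and all $\Omega>0$,
$$\sup_{|z|\le2\Omega}|G|\le\Big(\sup_{[\Omega/2,\,(1/2+\varepsilon)\Omega]}|G|\Big)^{\vartheta}\Big(\sup_{|z|\le3\Omega}|G|\Big)^{1-\vartheta}.$$

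**(F3)** [See Koosis (1988), Chapter III.] If $\nu\ne0$ is a complex measure of compact support, then $\int(1+\xi^2)^{-1}\log^-|\hat\nu(\xi)|\,d\xi<\infty$.

For $s>0$, the density $p_s(z)=\int\phi_{\sqrt s}(z-y)\,dP_0(y)$ is entire, with $|p_s(z)|\le C_s\exp\{(\operatorname{Im}z)^2/2s\}$. Let $I=[1/2-2^{-10},1/2]$. For large $\Omega$ we consider functions $\Theta$ of two types.

(a) Take $s=1/2$ and $\Theta(z)=\pm e^{i\Omega z}$.

(b) Fix $s\in I$ and a zero $z_0$ of $p_s$ with $y_0=\operatorname{Im}z_0>0$, and take
$$\Theta(z)=e^{i\Omega z}\,\frac{z-\bar w}{z-w},\qquad\text{where }\ w=z_0-e^{i\Omega z_0}(z_0-\bar w).$$
By contraction, this equation has a unique solution $w=z_0+O(e^{-\Omega y_0})$. It ensures that $\Theta(z_0)=1$.

The *comb* of $\Theta$ is the open set
$$E=\{\theta\in\mathbb R:|\Theta(\theta)-1|<\gamma\},\qquad\gamma=e^{-\kappa\Omega^2}.$$

**LEMMA 5.** *There is an absolute constant $\kappa\in(0,\varepsilon]$ such that, for either type and all large $\Omega$, some probability $Q$ on $E$ satisfies*
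$$K(\sqrt{1-s},Q)\le\exp\{-(1/4+16\varepsilon)\Omega^2\}.$$

**PROOF.** We begin with a quadrature of the kind studied by Clark (1972), which gives at best the exponent $1/4$. We then cancel most of its error by a superoscillating correction [compare Berry (1994)].

*Step 1: the quadrature.* For $|\delta|\le\gamma/2$, define $\Theta_\delta$ like $\Theta$, with $e^{i(\Omega z-\delta)}$ in place of $e^{i\Omega z}$, also in the equation for $w$. Then $dw/d\delta=O(e^{-\Omega y_0})$. On $\mathbb R$ we have $\Theta_\delta=e^{i\varphi}$, where $\partial_\theta\varphi=\Omega+O(1)$ and $\partial_\delta\varphi=-1+o(1)$ uniformly. Let $\Lambda_\delta$ put mass $2\pi/\partial_\theta\varphi$ at each real root of $\Theta_\delta=1$.

For type (a) there are no other roots. For type (b), the identity
$$\Big|\frac{z-\bar w}{z-w}\Big|^2=1+\frac{4\operatorname{Im}z\operatorname{Im}w}{|z-w|^2}$$
shows that $|\Theta_\delta(z)|<1$ when $\operatorname{Im}z>0$ and $|z-w|\ge\frac12\operatorname{Im}w$. By Rouché's theorem there is exactly one root in the remaining disc. As $\Theta_\delta(\bar z)=1/\overline{\Theta_\delta(z)}$, the only nonreal roots are $z_0$ and $\bar z_0$, and both are simple.

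Put $F_\delta=\Theta_\delta/(1-\Theta_\delta)$. There is a fixed $Y_0>0$, exceeding $y_0$ for type (b), such that $|F_\delta(z)|\le3e^{-\Omega\operatorname{Im}z}$ when $\operatorname{Im}z\ge Y_0$. For real $x$, let $G(z)=\phi_{\sqrt{1-s}}(x-z)p_s(z)$. This function vanishes at the nonreal poles of $F_\delta$, and the residue of $F_\delta$ at a real pole is $i/\partial_\theta\varphi$. Also $F_\delta(\bar z)=-1-\overline{F_\delta(z)}$. Integrating $GF_\delta$ around long rectangles whose vertical sides pass midway between poles, we get
$$\int G\,d\Lambda_\delta=f_0(x)+2\operatorname{Re}\int_{\operatorname{Im}z=Y}GF_\delta\,dz,\qquad Y\ge Y_0.\tag{10}$$

Average over $|\delta|\le\gamma/2$, and let $F$ be the average of $F_\delta$. By a change of variables, the average of $\Lambda_\delta$ has a density $\lambda$. It equals $2\pi/(\gamma|\partial_\delta\varphi|)\ge1$ on the set $E'$ swept out by the real roots, and vanishes elsewhere. The estimates on $\varphi$ show that $E'\subset E$, and that $E'$ occupies at least a fraction $c\gamma$ of every interval of length $8\pi/\Omega$, with $c$ absolute.

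Let $v=s(1-s)\ge1/4-\varepsilon$, $\psi=\phi_{\sqrt v}$ and $\tau=y+s(x-y)$. Then
$$\phi_{\sqrt{1-s}}(x-z)\,\phi_{\sqrt s}(z-y)=\phi(x-y)\,\psi(z-\tau),\tag{11}$$
and so (10) becomes
$$\phi_{\sqrt{1-s}}*(p_s\lambda)(x)=\int\phi(x-y)\{1+2\operatorname{Re}U(\tau)\}\,dP_0(y),\tag{12}$$
where $U(\tau)=\int_{\operatorname{Im}z=Y}\psi(z-\tau)F(z)\,dz$ does not depend on $Y\ge Y_0$. Taking $Y=v\sigma$ with $Y_0/v\le\sigma\le\Omega$ gives
$$e^{-i\sigma\tau}U(\tau)=(\psi*b_\sigma)(\tau),\qquad b_\sigma(\theta)=e^{-i\sigma\theta+v\sigma^2/2}F(\theta+iv\sigma),\qquad|b_\sigma|\le3e^{-v\sigma\Omega/2}.\tag{13}$$
In particular, $|U|\le3e^{-v\Omega^2/2}$.

*Step 2: the correction.* Let $N=\lfloor2^{-16}\Omega^2\rfloor$, $\beta=32/\Omega$ and $\zeta=e^{-i\beta u}$, and put
$$W(u)=\sum_{j=N}^{2N}\binom{2N}{j}\zeta^j(1-\zeta)^{2N-j}=\sum_{j=N}^{2N}c_je^{-i\beta ju}.$$
Then $\sum|c_j|\le8^N$, and the binomial theorem gives $|1-W(u)|\le(8\beta|u|)^N$. Since $s\le1/2$ and $(2N-1)!!\le N^N$,
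$$\int\phi(x)|1-W(sx)|^2dx\le(16\beta^2N)^N\le4^{-N}.\tag{14}$$
Define $b^y=2\operatorname{Re}\sum_jc_je^{i\beta jy}b_{\beta j}$. By (13),
$$(\psi*b^y)(\tau)=2\operatorname{Re}\{W(\tau-y)U(\tau)\},\qquad|b^y|\le2\sum_j|c_j|\sup|b_{\beta j}|\le6\cdot8^Ne^{-16vN}\le6e^{-N}.$$

*Step 3: moving the correction onto the comb.* Let $\mathscr B$ be the space of $L_1$ functions with spectrum in $[-3\Omega,3\Omega]$. By (F1), $\|G\|\le\gamma^{-C_0}\int_{E'}|G|$ for $G\in\mathscr B$, with $C_0$ absolute. By the Hahn–Banach theorem, each $b_{\beta j}$ can be replaced by a function that vanishes off $E'$, has the same integrals against $\mathscr B$, and has supremum norm at most $\gamma^{-C_0}$ times as large. Let $\tilde b^y$ be $b^y$ after these replacements.

Choose $\kappa\le\varepsilon$ with $C_0\kappa\le2^{-17}$. Then $|b^y|$ and $|\tilde b^y|$ are at most $1/2$ for large $\Omega$. Cutting off $\hat\psi$ smoothly between $2\Omega$ and $3\Omega$ shows that $\psi$ is within $e^{-\Omega^2/4}$ of $\mathscr B$ in $L_1$. Hence $|\psi*(b^y-\tilde b^y)|\le e^{-\Omega^2/4}$.

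Now put
$$q(\theta)=\int\phi_{\sqrt s}(\theta-y)\{\lambda(\theta)-\tilde b^y(\theta)\}\,dP_0(y),\qquad f=\phi_{\sqrt{1-s}}*q.$$
The function $q$ vanishes off $E$, and $q\ge p_s\lambda/2$. So (12) gives $f\ge f_0/3$. By (11), (12) and Step 2,
$$|f(x)-f_0(x)|\le\int\phi(x-y)\Big\{6e^{-v\Omega^2/2}|1-W(s(x-y))|+e^{-\Omega^2/4}\Big\}dP_0(y).$$
The Cauchy–Schwarz inequality and (14) yield
$$\int(f-f_0)^2/f_0\le72e^{-v\Omega^2}4^{-N}+2e^{-\Omega^2/2}.$$
Let $Q$ have density $q/\int q$, and write $u=f/f_0\ge1/3$. Since $\log\int q\le\int q-1$,
$$K(\sqrt{1-s},Q)\le\int f_0\,(u-1-\log u)\le3\int(f-f_0)^2/f_0 .$$
The lemma follows because $v+16\varepsilon\log4>1/4+16\varepsilon$. □

Call $\Theta$ *$(\eta,R)$-matched* if there are $t\in[-\eta,\eta]$ and a probability $P$ on $[-R,R]\cup\bar E$ with
$$|\hat P(\xi)-e_t(\xi)\hat P_0(\xi)|\le\gamma\qquad\text{for }|\xi|\le(1/2+\varepsilon)\Omega.\tag{15}$$
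We shall see that an unmatched comb gives (2). Write $J_\Omega=[(1/2-\varepsilon)\Omega,(1/2+\varepsilon)\Omega]$. For $\xi\in J_\Omega$, (15) applies throughout $[\xi-\Omega,\xi]$.

**LEMMA 6.** *There is an absolute $\eta>0$ with the following property. Suppose that, for some $R$, both functions of type* (a) *are $(\eta,R)$-matched for all large $\Omega$. Then there are $b>0$ and a complex measure $\nu$ of compact support such that*
$$\hat P_0(\xi)-\hat\nu(\xi)=O(e^{-b\xi^2})\qquad\text{as }\xi\to+\infty.\tag{16}$$

**PROOF.** Let $(t_\pm,P_\pm)$ match $\pm e^{i\Omega z}$, and let $\nu_\pm$ be the restriction of $(1\mp e^{-i\Omega\theta})\,dP_\pm$ to $[-R,R]$. These measures have total variation at most $2$. As $|1\mp e^{-i\Omega\theta}|\le\gamma$ on the corresponding comb, (15) gives
$$\big|(e_{t_\pm}\hat P_0)(\xi)\mp(e_{t_\pm}\hat P_0)(\xi-\Omega)-\hat\nu_\pm(\xi)\big|\le3\gamma,\qquad\xi\in J_\Omega .$$
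Divide by $e_{t_\pm}(\xi-\Omega)$ and add the two relations. This eliminates $\hat P_0(\xi-\Omega)$ and gives $|B\hat P_0-A|\le6\gamma e^{\eta\Omega^2/2}$ on $J_\Omega$, where
$$A(\xi)=\sum_\pm e^{t_\pm(\xi-\Omega)^2/2}\hat\nu_\pm(\xi),\qquad B(\xi)=\sum_\pm e^{t_\pm\Omega(\Omega/2-\xi)}.$$
Both functions are entire. For large $\Omega$ they are bounded by $e^{C\eta\Omega^2}$ on $|\xi|\le3\Omega$, and $B\ge e^{-C\eta\Omega^2}$ on $[-2\Omega,2\Omega]$. Here $C$ is absolute, since $R$ contributes only a factor $e^{3R\Omega}$. So for small $\eta$, the ratio $H=A/B$ satisfies $|\hat P_0-H|\le e^{-\kappa\Omega^2/2}$ on $J_\Omega$.

Take $\Omega_j=(1+\varepsilon)^j$ and index $A,B,H$ accordingly. Both $J_{\Omega_j}$ and $J_{\Omega_{j+1}}$ contain $[\Omega_j/2,(1/2+\varepsilon)\Omega_j]$. Apply (F2) to
$$A_jB_{j+1}-A_{j+1}B_j=B_jB_{j+1}(H_j-H_{j+1}).$$
If $\eta$ is a small enough absolute constant, we obtain $|H_j-H_{j+1}|\le e^{-c\Omega_j^2}$ on $[-2\Omega_j,2\Omega_j]$ for some $c>0$ and all large $j$. Thus $H_j$ converges on $\mathbb R$ to a function $H_\infty$. Summing these bounds, and using that the $J_{\Omega_j}$ cover a half-line, we get $\hat P_0-H_\infty=O(e^{-c'\xi^2})$ as $\xi\to+\infty$, for some $c'>0$.

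To identify $H_\infty$, note that $H_j(\xi)$ is a convex combination of the two numbers $e^{t_\pm\xi^2/2}\hat\nu_\pm(\xi)$. The ratio of the weights is $\exp\{d_j(1-2\xi/\Omega_j)\}$, where $d_j=(t_+-t_-)\Omega_j^2/2$. Pass to a subsequence along which $t_\pm$ converge, $\nu_\pm$ converge weakly and $d_j\to d\in[-\infty,\infty]$. The weights then tend to constants. If $d$ is finite, the limits of $t_+$ and $t_-$ agree. Otherwise one weight tends to $0$. In either case $H_\infty=e^{t\xi^2/2}\hat\nu$ for some real $t$ and some complex measure $\nu$ on $[-R,R]$.

If $t=0$, this is (16). If $t<0$, then (16) holds with the zero measure. If $t>0$, then $\hat\nu$ has Gaussian decay at $+\infty$, so $\nu=0$ by (F3), and (16) holds again. □

Many laws of unbounded support satisfy (16), for example $\frac12\delta_0+\frac12N(0,1)$. The combs of type (b) deal with them.

**LEMMA 7.** *Suppose that $P_0$ satisfies* (16), *has unbounded support and is not normal. Then there are $s,z_0$ and $\eta>0$ such that, for every $R$, the function of type* (b) *is not $(\eta,R)$-matched once $\Omega$ is large.*

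**PROOF.** *Step 1: the choice of $z_0$.* The function $\rho=\hat P_0-\hat\nu$ is bounded and continuous. It is not identically zero, because $P_0$ has unbounded support. By (16),
$$\Phi_t(z)=\int e_t(u)\rho(u)e^{-iuz}\,du$$
is analytic in $\operatorname{Im}z>0$ and continuous in $t\ge0$. If $\nu=0$, it is also defined and continuous for $t\ge-b$. By uniqueness of Fourier transforms, $\Phi_0\not\equiv0$.

Each $p_s$ has a zero. Otherwise Hadamard's theorem would make $p_s$ a normal density, and $P_0$ would be normal or degenerate. The zeros are nonreal and occur in conjugate pairs. For fixed $z$, the function $s\mapsto\sqrt{2\pi s}\,p_s(z)$ is real analytic and tends to $1$ as $s\to\infty$, so it vanishes for at most countably many $s$. Consequently the zeros of the functions $p_s$, $s\in I$, form an uncountable set in the upper half-plane. We can therefore choose $s\in I$ and $z_0$ with $p_s(z_0)=0$ and $\Phi_0(z_0)\ne0$.

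Let $c=\min(\kappa,b/20)$. Choose $\eta\le b$ with $9\eta<\vartheta c$ and with $\Phi_t(z_0)\neq0$ for $0\le t\le\eta$. If $\nu=0$, require this for $|t|\le\eta$. None of these choices involves $R$.

Suppose now that, for some $R$, matching pairs $(t,P)$ exist along a sequence $\Omega\to\infty$. We may assume that $t\to t_\infty$.

*Step 2: if $\nu\ne0$, then $\max(-t,0)=o(1/\Omega)$.* By (15) and (16), $|e_t\hat\nu|\le C$ on $[0,\Omega/2]$. If $t\le-\delta/\Omega$ infinitely often, with $\delta>0$, then $\log|\hat\nu|\le\log C-\delta\Omega/32$ on infinitely many intervals $[\Omega/4,\Omega/2]$. This contradicts (F3). In particular, whether or not $\nu=0$,
$$\Phi_{t_\infty}(z_0)\ne0.\tag{17}$$

*Step 3: a test function.* Let $k=i(z_0-\bar w)$, which tends to $-2y_0$. The equation for $w$ gives
$$\chi(\theta):=(1-\Theta(\theta))\frac{\theta-w}{\theta-z_0}=1-e^{i\Omega\theta}-k\int_0^\Omega e^{iu\theta}e^{i(\Omega-u)z_0}\,du .$$
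Define
$$Tf(\xi)=f(\xi-\Omega)-f(\xi)-k\int_{\xi-\Omega}^{\xi}f(u)e^{i(\xi-u)z_0}\,du .$$
Then $T\hat P(\xi)=\int e^{i(\xi-\Omega)\theta}\chi(\theta)\,dP(\theta)$, and $|Tf(\xi)|\le5\sup_{[\xi-\Omega,\xi]}|f|$ for real $\xi$. Let $P_R$ be the restriction of $P$ to $[-R,R]$. Since $|\chi|\le2\gamma$ on $\bar E$, (15) yields
$$T(e_t\hat\nu-\hat P_R)+T(e_t\rho)=O(\gamma)\qquad\text{on }J_\Omega.\tag{18}$$

Let $\rho_1$ be the Fourier transform of $\bar\nu-\nu$. As $\hat P_0(-u)=\overline{\hat P_0(u)}$, we may write $\rho=\rho_11_{(-\infty,0)}+\rho_0$, where $\rho_0(u)=O(e^{-bu^2})$ on all of $\mathbb R$. Define the entire functions
$$\ell(\xi)=\int_{\xi-\Omega}^0(e_t\rho_1)(u)e^{-iuz_0}du+\int_{-\infty}^\infty(e_t\rho_0)(u)e^{-iuz_0}du,$$
$$G(\xi)=T(e_t\hat\nu-\hat P_R)(\xi)+(e_t\rho_1)(\xi-\Omega)-ke^{i\xi z_0}\ell(\xi).$$
On $J_\Omega$, the function $G$ differs from the left side of (18) only by terms involving $(e_t\rho_0)(u)$ with $|u|\ge\Omega/3$. These are $O(e^{-b\Omega^2/20})$, so $G=O(e^{-c\Omega^2})$ on $J_\Omega$. On the disc $|\xi|\le3\Omega$ we have $|G|\le\exp\{8\eta\Omega^2+O(\Omega)\}$. By (F2) and the choice of $\eta$, it follows that $G(-\Omega)\to0$.

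*Step 4: the contradiction.* At $\xi=-\Omega$, the first two terms of $G$ are at most $e^{o(\Omega)}$ in modulus. This follows from Step 2 if $\nu\ne0$, and they are bounded if $\nu=0$. On the other hand, $|e^{i\xi z_0}|=e^{y_0\Omega}$ there. Hence $\ell(-\Omega)\to0$.

But $\ell(-\Omega)\to\Phi_{t_\infty}(z_0)$ by dominated convergence. Indeed, the first integral in $\ell$ vanishes if $\nu=0$, and otherwise Step 2 gives $e_t(u)\le e^{y_0|u|/2}$ on $[-2\Omega,0]$. This contradicts (17). □

**PROOF OF THEOREM 4.** First let $P_0$ be normal with mean $m$, so that $f_0=f_{h^*,\delta_m}$ and $h^*>1$. Take $\eta<1$ with $1+\eta<(h^*)^2$, let $S$ be a bounded open interval containing $m$ and $(-R,R)$, and let $(h_1,Q)=(h^*,\delta_m)$. The left side of (2) is zero. The infimum on the right is attained, by compactness. It is positive because $f_{h,P}=f_0$ with $h<h^*$ forces $P$ to be a nondegenerate normal law.

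Now suppose that $P_0$ is not normal. Use Lemma 6 if (16) fails and Lemma 7 if it holds. In either case there is an $\eta\in(0,\varepsilon]$ such that, for every $R$, there are arbitrarily large $\Omega$ for which some $\Theta$ is not $(\eta,R)$-matched. Take such a $\Theta$. Let $S=(-R,R)\cup E$ and $h_1=\sqrt{1-s}$, and take $Q$ from Lemma 5.

If (2) failed, there would be a pair $(h,P)$ with $|h^2-1|\le\eta$, $P(\bar S)=1$ and $K(h,P)\le2\exp\{-(1/4+16\varepsilon)\Omega^2\}$. Pinsker's inequality would give $\|f_{h,P}-f_0\|\le2\exp\{-(1/8+8\varepsilon)\Omega^2\}$. With $t=1-h^2$, for $|\xi|\le(1/2+\varepsilon)\Omega$ we would then have
$$|\hat P(\xi)-e_t(\xi)\hat P_0(\xi)|\le e^{h^2\xi^2/2}\|f_{h,P}-f_0\|\le2e^{-7\varepsilon\Omega^2}\le\gamma .$$
Thus $\Theta$ would be matched, a contradiction. □
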